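# Worst stepsizes in a box: vertices suffice only in dimension one

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the worst-case error of gradient descent on smooth convex functions, over a box of stepsize schedules, is largest at a vertex. In dimension one it always is. In every higher dimension, and for the dimension-free worst case, the center of a box can be worse than all its vertices by a factor proportional to the horizon. We construct a positive periodic schedule with one free entry $t$ that converges at rate $O(1/k)$ in all dimensions for $t=1.1$ and $t=1.15$, but fails to converge on a strongly convex planar function for $t=1.125$. For fixed $d\ge2$ and any disjoint closed sets $A,B\subset[9/8,8/7]$, another such schedule converges on all $d$-dimensional instances for $t\in A$ and fails on some $d$-dimensional instance for each $t\in B$. The periods come from compactness arguments, and we do not bound their length.

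## 1 Introduction

Write $\mathcal F_d$ for the convex functions on $\mathbf R^d$ that have a 1-Lipschitz gradient and a minimizer $x_\star$, and put $\mathcal F_\infty=\bigcup_d\mathcal F_d$. A gradient step is $T_sx=x-s\nabla f(x)$, and a schedule $h=(h_1,\dots,h_N)$ acts by $T_h=T_{h_N}\circ\dots\circ T_{h_1}$. Its worst case is

$$W_d(h)=\sup\{f(T_hx_0)-f(x_\star): f\in\mathcal F_d,\ \|x_0-x_\star\|\le1\}.\tag{1}$$

Bell [1] proves that $W_1<W_2$ on a cube of three-step schedules. The planar certificate there is checked at the eight vertices. The scalar value, although exactly computable at each vertex, is bounded by a perturbation estimate from the center. This suggests asking whether

$$\max_{h\in Q}W_d(h)=\max_{h\text{ a vertex of }Q}W_d(h)\tag{2}$$

for every box $Q$, that is, every product of compact intervals. The corresponding identity holds for quadratic objectives, whose terminal iterate is affine in each step.

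Theorem 1 proves (2) for $d=1$. To describe its failure for $d\ge2$, call $h(t)=(w',t,w'')$ a *one-step family* if $w'$ and $w''$ are fixed positive schedules. Let $d\le D\le\infty$, with $d$ finite. The family *separates $A$ from $B$ in dimensions $(D,d)$* if the following hold.

**(S1)** There is a constant $C$ such that, for all $t_1,t_2,\ldots\in A$, all $f\in\mathcal F_D$ and all $x_0$, the schedule $h(t_1),h(t_2),\dots$ gives $f(x_k)-f(x_\star)\le C\|x_0-x_\star\|^2/k$ for every $k\ge1$.

**(S2)** For each $t\in B$ there are a strongly convex $f\in\mathcal F_d$ and a closed ball $X$ of positive radius, with $x_\star\notin X$, such that $T_h(X)\subset X$ for every schedule $h$ near $h(t)$.

The two main theorems trade the range of dimensions against the choice of sets. Theorem 8 separates $\{t:\varepsilon\le|t-9/8|\le1/40\}$ from $\{9/8\}$ in dimensions $(\infty,2)$, for any small $\varepsilon>0$. It refutes (2) for all $2\le d\le\infty$. Theorem 10 separates any two disjoint closed subsets of $[9/8,8/7]$ in dimensions $(d,d)$, for each finite $d\ge2$.

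Both constructions split the iterate into two orthogonal components. As $t$ grows, a quadratic component increases and the other component decreases. We tune these two effects to nearly cancel, so that a concave bend in the second produces an interior maximum of the total.

The value (1) is the object of performance estimation [2, 3]. Daccache and Eloi mapped its dependence on two and three steps [4, 5]. Grimmer certified periodic long-step patterns and noted that the set of straightforward patterns is nonconvex [6], which does not decide what happens along a single coordinate. Padmanabhan and Seiler gave sufficient conditions for convergence when the step varies in an interval [7]. Question (2) is analogous to Kharitonov's vertex theorem for stable polynomials [8]; we know of no earlier treatment of it.

Several ingredients come from earlier work. Cycles serve as certificates of nonconvergence in [9, 10, 11], and [10] constructs robust planar cycles for the heavy-ball method. Ye and Liu bend a gradient-descent trajectory along an arc with little loss [12], and our spiral plays a similar role. Our examples use the conjugate construction of [3, Remark 2], as does [1]. The pattern $(2,\dots,2,2+\delta,1)$ in Section 4 resembles Bell's center schedule $(1.8,2.49,1.23)$.

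## 2 The vertex principle on the line

**Theorem 1 (Scalar vertex principle).** *The function $W_1$ is quasiconvex in each step separately. Hence (2) holds for $d=1$ and every box $Q\subset\mathbf R^N$.*

*Proof.* Let $h(t)=(w',t,w'')$ have real entries, and let $l\le t\le r$. Fix $f\in\mathcal F_1$ and put $I=T_{w'}([x_\star-1,x_\star+1])$. Every update is continuous and fixes $x_\star$. Thus $T_l(I)$ and $T_r(I)$ are intervals containing $x_\star$, and their union is an interval.

For $y\in I$, the point $T_ty$ lies between $T_ly$ and $T_ry$. Therefore $T_t(I)\subset T_l(I)\cup T_r(I)$. Each terminal point of $h(t)$ is then a terminal point of $h(l)$ or $h(r)$, for the same function and some admissible start. This proves quasiconvexity. Moving one coordinate at a time to an endpoint gives (2). $\square$

In particular, the maximum of $W_1$ on either cube in [1] is the largest of eight rational numbers computed by the enumeration of that paper. Also, if (S1) holds on $A$ for $D=1$, then it holds on the convex hull of $A$.

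## 3 Estimates for blocks of steps

### 3.1 Short blocks

We write $[w]^n$ for $n$ repetitions of $w$. Replacing $f$ by $f(c\,\cdot)/c^2$ divides iterates and gradients by $c$; we call this rescaling. Every convex 1-smooth function satisfies [3]

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2.\tag{3}$$

Adding the two orders of (3) gives cocoercivity, which says that $T_2$ is nonexpansive. Hence $T_s$ is nonexpansive for $0<s\le2$, and such a step increases neither the gradient norm nor the distance to a minimizer. An arbitrary step $s>0$ multiplies each of these by at most $1+s$.

Define the defect

$$\sigma(x)=\|\nabla f(x)+\nabla f(T_2x)\|=\tfrac12\|T_2^2x-x\|.$$

Nonexpansiveness gives $\sigma(T_2x)\le\sigma(x)$, and (3) gives $f(x)-f(T_2x)\ge\sigma(x)^2/2$. Thus

$$f(x)-f(T_2^nx)\ge\tfrac n2\,\sigma(T_2^nx)^2.\tag{4}$$

Suppose that $\sigma(x)=0$ and $\|\nabla f(x)\|=1$. Translate so that $x=\nabla f(x)=-e$. Then $T_2x=e$ and $\nabla f(e)=e$, so the Lipschitz condition forces

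$$\nabla f(se)=se\qquad(|s|\le1).\tag{5}$$

In particular, the origin is a minimizer.

**Lemma 2 (Short blocks).** *Let $f\in\mathcal F_\infty$ be minimized at $0$, and let $1\le t\le4/3$.*

*(a) For every $y$, we have $\|\nabla f(T_ty)\|\le\|y\|/(1+t)$ and $\|T_{(1,3)}y\|\le\|y\|$.*

*(b) If (5) holds for a unit vector $e$, and if $Y\ge2$ and $|s|\le Y$, then*

$$\|\nabla f(T_t(se))\|\le\Gamma(Y,t):=\min\Big\{\frac Y{1+t},\ Y-t\Big\}.$$

*Proof.* (a) Put $z=T_ty$, $g=\nabla f(z)$ and $r=\nabla f(y)-g$. Then

$$\begin{aligned}\langle g+r,y\rangle&\ge(1+t)\|g\|^2+(1+t)\langle g,r\rangle+\|r\|^2,\\ \langle g,y\rangle&\ge(1+t)\|g\|^2+t\langle g,r\rangle,\\ t\langle g,r\rangle&\ge(1-t)\|r\|^2.\end{aligned}$$

The first line is the sum of (3) for the pairs $(0,y)$, $(y,z)$ and $(z,0)$. The others are cocoercivity for $(z,0)$ and $(y,z)$. With $p=t(g+r)+g$, they give

$$\|y\|^2\ge2\langle p,y\rangle-\|p\|^2\ge(1+t)^2\|g\|^2+2t\langle g,r\rangle+(2t-t^2)\|r\|^2\ge(1+t)^2\|g\|^2+(2-t^2)\|r\|^2.$$

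This proves the first bound. For $t=1$ the same three inequalities give

$$\|y-(g+r)-3g\|^2\le\|y\|^2-2\langle g,r\rangle-\|r\|^2\le\|y\|^2.$$

(b) By (a), it suffices to show $\|T_t(se)\|\le Y-t$. For $|s|\le1$ this norm is at most $t-1\le Y-t$. Otherwise assume $s>1$, by symmetry. We have $T_t=(1-t/2)I+(t/2)T_2$ and $\|T_2(se)+e\|\le s-1$, so

$$\|T_t(se)\|\le|(1-t/2)s-t/2|+\tfrac t2(s-1)=\max\{s-t,(t-1)s\}.$$

This is at most $Y-t$, because $t\le(2-t)Y$. $\square$

### 3.2 Stability near a two-cycle

We use two worst-case gradient norms:

$$\begin{aligned}U_D(w)&=\sup\{\|\nabla f(T_wx)\|:f\in\mathcal F_D,\ \|x-x_\star\|\le1\},\\ V_D(w)&=\sup\{\|\nabla f(T_wx)\|:f\in\mathcal F_D,\ \sigma(x)=0,\ \|\nabla f(x)\|=1\}.\end{aligned}$$

Several proofs pass to a limit function. In a fixed dimension, take a sequence of convex 1-smooth functions with bounded gradients at the origin. By Arzelà–Ascoli, the gradients of a subsequence converge locally uniformly to the gradient of a convex 1-smooth function. When $D=\infty$, only a bounded number of points will matter. We then first restrict each function to the span of these points and their gradients, and extend it trivially to a common dimension.

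**Lemma 3 (Stability).** *Let $w(t)$ be a one-step family and $A\subset(0,\infty)$ a compact set. Let $\theta$ be continuous, with $V_D(w(t))<\theta(t)$ on $A$.*

*(a) There is $K$ such that $U_D([2]^n,w(t))^2\le\theta(t)^2+K/n$ for all $t\in A$ and $n\ge1$.*

*(b) If $\theta$ is a constant less than one, then $([2]^n,w(t))$ satisfies (S1) for all large $n$.*

*Proof.* We claim that some $K$ satisfies

$$\|\nabla f(T_{w(t)}x)\|^2\le\theta(t)^2\|\nabla f(x)\|^2+K\sigma(x)^2\tag{6}$$

for all $f\in\mathcal F_D$, all $x$ and all $t\in A$. Otherwise take violations with $K\to\infty$, translated and rescaled so that $x=0$ and $\|\nabla f(0)\|=1$. The left side stays bounded, so $\sigma(0)\to0$. A limit function has zero defect at $0$, and hence has a minimizer. At a limit value $t\in A$ it gives $V_D(w(t))\ge\theta(t)$, a contradiction.

If $\|x-x_\star\|\le1$, then $\|\nabla f(T_2^nx)\|\le1$, and $\sigma(T_2^nx)^2\le1/n$ by (4). So (6) proves (a).

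For (b), rescale so that $\|x_0-x_\star\|=1$. Let $y_j$ be the iterate after the $j$th block $[2]^n$. Denote its objective gap, gradient norm and defect by $F_j$, $\gamma_j$ and $\sigma_j$.

During the following block $w(t_j)$, all gradients and displacements are $O(\gamma_j)$. Convexity also gives $\|T_sx-x_\star\|^2\le\|x-x_\star\|^2+s^2\|\nabla f(x)\|^2$. Hence the objective and the squared distance to $x_\star$ grow by at most $c\gamma_j^2$ in this block, where $c$ depends only on $w$ and $A$. By (4) and (6),

$$F_{j+1}+\tfrac n2\sigma_{j+1}^2\le F_j+c\gamma_j^2,\qquad\gamma_{j+1}^2\le\theta^2\gamma_j^2+K\sigma_j^2.$$

Take $M=(c+1)/(1-\theta^2)$ and $n\ge2MK$. Then $E_j=F_j+M\gamma_j^2+\frac n2\sigma_j^2$ satisfies

$$E_1\le M+\tfrac12,\qquad E_{j+1}\le E_j-\gamma_j^2.$$

Therefore $\sum_j\gamma_j^2$ and all the distances $\|y_j-x_\star\|$ are uniformly bounded. Since $F_j\le\gamma_j\|y_j-x_\star\|$ and $\sigma_j\le2\gamma_j$, we have $E_j\le c'\gamma_j$ for a uniform $c'$. Thus $E_{j+1}\le E_j-(E_j/c')^2$, which gives $E_j=O(1/j)$. Every iterate between $y_j$ and $y_{j+1}$ has gap at most $F_j+c\gamma_j^2\le E_j$. $\square$

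## 4 Adding a quadratic coordinate

For a schedule $w$, put $q(w)=\prod_i(1-w_i)$. For a family $w(t)$ we abbreviate this to $q(t)$. Define

$$\Psi(G,q)=\max_{0\le u\le1}\big(u^2q^2+u(1-u)G^2\big)^{1/2}.$$

If $G>\sqrt2\,|q|$, the maximizer and the maximum are

$$u_0=\frac{G^2}{2(G^2-q^2)}\in[\tfrac12,1),\qquad\Psi(G,q)=\frac{G^2}{2\sqrt{G^2-q^2}}.\tag{7}$$

**Lemma 4 (Upper bound after splitting).** *Let $w(t)$ be a one-step family with $U_D(w(t))\le G(t)$ on a compact set $A$, where $G$ is continuous. With $\infty+1=\infty$,*

$$\limsup_{\delta\downarrow0}\ \delta^{-1}\sup_{t\in A}V_{D+1}(2+\delta,1,w(t))\le\max_{t\in A}\Psi(G(t),q(t)).$$

*Proof.* Take a sequence of instances approaching the left side, normalized as in (5), along which $t$ converges. The first two steps lead from $-e$ to $z=T_1((1+\delta)e)$. Nonexpansiveness gives

$$\|2z-\delta e\|=\|T_2((1+\delta)e)-T_2e\|\le\delta.$$

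Thus $z/\delta=ue+v$, where $v\perp e$ and $\|v\|^2\le u(1-u)$.

Rescale by $\delta$, and pass to a limit function $\bar f$ and a limit point $ue+v$. Now $\nabla\bar f(se)=se$ for every real $s$. The map $I-\nabla\bar f$ is monotone, so

$$\langle x-\nabla\bar f(x),\,x-se\rangle\ge0\quad\text{for all }x\text{ and }s.$$

Letting $s\to\pm\infty$ gives $\langle\nabla\bar f(x),e\rangle=\langle x,e\rangle$. Hence $\bar f$ is the sum of $\langle x,e\rangle^2/2$ and a function in $\mathcal F_D$ on $e^\perp$ that is minimized at zero. From $ue+v$, its squared terminal gradient norm is at most $u^2q(t)^2+\|v\|^2G(t)^2$. $\square$

For the lower bounds, let $\chi$ be a finite maximum of affine functions, and let $f_\chi$ be the Fenchel conjugate of $\|\cdot\|^2/2+\chi$. It is convex and 1-smooth, and

$$\nabla f_\chi(x)=p\iff x-p\in\partial\chi(p).\tag{8}$$

A *model* is a pair $(\chi,e)$ with $\|e\|=1$, $\chi\ge0$ and $\chi(0)=\chi(e)=0$. Its *output* under $w$ is $\nabla f_\chi(T_w(-e))$. By (8), $\nabla f_\chi(p)=p$ wherever $\chi(p)=0$. Thus $0$ minimizes $f_\chi$. If also $\chi(-e)=0$, then $T_2$ exchanges $e$ and $-e$.

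**Lemma 5 (Lifting a model).** *Let $(\chi,e)$ be a model in $\mathbf R^d$ with output $g$ under a positive schedule $w$. Let $u,v>0$ satisfy $v^2\le u(1-u)$, and let $0<\delta<u/\Pi$, where $\Pi=\prod_i(1+w_i)$. For $p=(p_1,p_\perp)\in\mathbf R\times\mathbf R^d$, set*

$$\hat e=(1,0),\qquad b=(u,-ve),\qquad\chi_\delta(p)=\max\Big\{(\delta v)^2\chi\Big(\frac{p_\perp}{\delta v}\Big),\ \delta\langle b,p-\hat e\rangle\Big\}.$$

*Then $(\chi_\delta,\hat e)$ is a model with $\chi_\delta(-\hat e)=0$ and $\operatorname{Lip}\chi_\delta\le\delta\max\{1,\operatorname{Lip}\chi\}$. Its output under $(2+\delta,1,w)$ is $\delta(uq(w),vg)$. The first two gradients are within $\delta$ of $-\hat e$ and $\hat e$, and all later iterates and gradients have norm at most $\delta\Pi$.*

*Proof.* The values at $0$ and $\pm\hat e$ follow by substitution. The Lipschitz bound follows from $v\le1$ and $\|b\|\le1$.

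The first step reaches $(1+\delta)\hat e$. At $p=\hat e+\delta(\hat e-b)$, the first branch of $\chi_\delta$ equals $(\delta v)^2\chi(e)=0$, and the second equals $\delta^2(u-u^2-v^2)\ge0$. So $\delta b\in\partial\chi_\delta(p)$. By (8), the gradient at $(1+\delta)\hat e$ is $p$, and the unit step reaches $\delta b$. Note that $\|\hat e-b\|\le1$.

The first branch alone corresponds to the function $x_1^2/2+(\delta v)^2f_\chi(x_\perp/(\delta v))$. Its trajectory from $\delta b$ under $w$ has the stated terminal gradient, and its iterates and gradients have norm at most $\delta\Pi$. At these gradients the second branch is at most $\delta(\delta\Pi-u)<0$. By (8), the second branch does not alter this trajectory. $\square$

## 5 Closing the trajectory

A long step restores the output of Lemma 5 to unit scale, but it does not restore the direction. We turn the iterate back to the first axis with the block $(1,3)$. By Lemma 2, this block never moves an iterate away from a minimizer.

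**Lemma 6 (A spiral).** *For all large $k$ and every $\alpha\in(0,\pi/2]$, the following holds in $\mathbf C=\mathbf R^2$. Put*

$$\eta=\alpha/k,\qquad\zeta=\exp(-2\eta^2+i\eta),\qquad z_j=\zeta^{j-k},\qquad p_j=2z_{j-1}-z_j.$$

*Then, for $1\le j,l\le k$,*

$$|\langle z_j,z_l\rangle|<\langle z_j,p_j\rangle,\qquad\text{and}\qquad|\langle z_j,p_l\rangle|<\langle z_j,p_j\rangle\ \text{ if }l\ne j.\tag{9}$$

*Proof.* We have $p_l=\mu z_l$ with $\mu=2/\zeta-1$, and

$$\operatorname{Re}\mu=1+3\eta^2+O(\eta^4),\qquad\arg\mu=-2\eta+O(\eta^3).$$

Divide (9) by $|z_j|^2$ and put $s=l-j$, so that $|s\eta|<\pi/2$. For small $\eta$, the first inequality follows from

$$0<\operatorname{Re}\zeta^s\le\exp(-2\eta^2s-\eta^2s^2/2)\le\exp(2\eta^2)<\operatorname{Re}\mu.$$

The second asks for $|\operatorname{Re}(\mu\zeta^s)|<\operatorname{Re}\mu$ when $s\ne0$. On the interval where $|s\eta+\arg\mu|<\pi/2$, the function

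$$H(s)=\log\operatorname{Re}(\mu\zeta^s)=\log|\mu|-2\eta^2s+\log\cos(s\eta+\arg\mu)$$

is concave. Expansion gives $H(\pm1)-H(0)=-\eta^2/2+O(\eta^4)<0$. Hence $H(s)<H(0)$ at every nonzero integer in that interval. For the remaining $s$, the angle is within $O(\eta)$ of $\pm\pi/2$ and $|\mu\zeta^s|=1+O(\eta)$. So $|\operatorname{Re}(\mu\zeta^s)|=O(\eta)<\operatorname{Re}\mu$. $\square$

**Proposition 7 (From a finite gap to separation).** *Let $A,B\subset(1,\infty)$ be disjoint nonempty compact sets, and let $1\le d\le D\le\infty$ with $d$ finite. Let $w(t)$ be a one-step family, and let $G$ be continuous with $G>\sqrt2\,|q|$ on $A\cup B$. Suppose that*

*(a) $U_D(w(t))\le G(t)$ for $t\in A$;*

*(b) for each $t\in B$, some model in $\mathbf R^d$ has output of norm at least $G(t)$ under $w(t)$, and the Lipschitz constants of these models are bounded;*

*(c) $R_A:=\max_A\Psi(G,q)<R_B:=\min_B\Psi(G,q)$.*

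*Then, for every integer $\ell\ge1$, some one-step family separates $A$ from $B$ in dimensions $(D+\ell,d+\ell)$.*

*Proof.* All error terms and smallness conditions below are uniform in $t$. For $t\in B$, let $g$ be the output in (b), take $u_0$ from (7), and put $v_0=\sqrt{u_0(1-u_0)}\,G/\|g\|$. The vector $(u_0q,v_0g)$ has norm $\Psi(G,q)\ge R_B$. Its angle $\alpha(t)\in(0,\pi/2]$ with the first coordinate axis is continuous in $t$.

*Reduction to $\ell=1$.* Consider the family $([2]^n,2+\delta,1,w(t))$, whose quadratic factor $q$ is zero. Fix $R_A<R'<R_B$, and replace $G$ by $\delta R'$ on $A$ and by $\delta R_B$ on $B$. For small $\delta$ and then large even $n$, Lemmas 4 and 3(a) give (a) in dimension $D+1$. Lemma 5 with $(u_0,v_0)$ gives (b) in dimension $d+1$. Condition (c) holds because $\Psi(G,0)=G/2$. By induction, it suffices to treat $\ell=1$.

*The period.* Choose $\lambda$ with $\lambda R_A<2<\lambda R_B$. Choose $\omega\in\{\pm1\}$ such that $\omega q(t)\le0$ for all $t>1$. Take $k$ large enough for Lemma 6, with $(-1)^k=\omega$ and $2\exp(\pi^2/(2k))\le\lambda R_B$. Set

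$$\tilde w(t)=\big(2+\delta,\ 1,\ w(t),\ \lambda/\delta,\ [1,3]^{k-1},\ 1\big),\qquad h(t)=([2]^n,\tilde w(t)).\tag{10}$$

We first take $\delta$ small, and then $n$ large and even.

*Convergence on $A$.* Start $\tilde w(t)$ at $-e$, with $f\in\mathcal F_{D+1}$ satisfying (5). After the block $w(t)$, the iterate has norm $O(\delta)$. By Lemma 4, its gradient has norm at most $\delta(R_A+o(1))$. The next iterate therefore has norm at most $\lambda R_A+o(1)$. Lemma 2(a) gives

$$\sup_{t\in A}V_{D+1}(\tilde w(t))\le\lambda R_A/2+o(1)<1.$$

Lemma 3(b) now proves (S1).

*A cycle on $B$.* Fix $t\in B$ and apply Lemma 5 with

$$(u,v)=s(u_0,v_0),\qquad s=\frac{2\exp(2\alpha^2/k)}{\lambda\Psi(G,q)}\le1.$$

Then $v^2\le u(1-u)$, and $u$ is bounded away from zero on $B$. The vector $z_0=-\frac{\omega\lambda}2(uq,vg)$ has norm $\exp(2\alpha^2/k)$ and makes the angle $\alpha$ with $\hat e$. Identify the plane spanned by $\hat e$ and $z_0$ with $\mathbf C$, so that $\hat e=1=z_k$ and $z_0=\zeta^{-k}$.

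Let $\beta_j$ be the midpoint between $\langle z_j,p_j\rangle$ and the largest left side in (9) for that $j$. Define

$$\tilde\chi(p)=\max\Big\{\chi_\delta(p),\ \max_{1\le j\le k}\big(|\langle z_j,p\rangle|-\beta_j\big)\Big\},\qquad f=f_{\tilde\chi}.$$

By (9), all the new affine branches are negative at $0$ and at $\pm z_1,\dots,\pm z_k$. At $\pm p_j$, the branch $\pm\langle z_j,\cdot\rangle-\beta_j$ is positive and the other new branches are negative. These margins do not depend on $\delta$. They are uniform in $t$, since $\alpha$ ranges over a compact subset of $(0,\pi/2]$. Also $0\le\chi_\delta=O(\delta)$ on bounded sets. So there is $r>0$ such that, for all small $\delta$:

- $\tilde\chi=\chi_\delta$ on the open $r$-balls about $0$ and $\pm z_1,\dots,\pm z_k$;
- $\tilde\chi=\pm\langle z_j,\cdot\rangle-\beta_j$ on the open $r$-ball about $\pm p_j$.

Combined with (8), these two facts give, for $1\le j\le k$,

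$$T_3(\pm z_j)=\mp2z_j+O(\delta),\qquad T_1x=\pm z_j\ \text{ whenever }\|x\mp2z_{j-1}\|<r.\tag{11}$$

For the first identity, $\nabla f_{\chi_\delta}(\pm z_j)$ lies within $\operatorname{Lip}\chi_\delta=O(\delta)$ of $\pm z_j$, so it equals $\nabla f(\pm z_j)$. For the second, $x\mp z_j$ lies within $r$ of $\pm p_j$, so it equals $\nabla f(x)$.

Run $h(t)$ on $f$ from $-\hat e$. The block $[2]^n$ returns to $-\hat e$. All gradients in Lemma 5 are within $O(\delta)$ of $0$ or $\pm\hat e$, so $f$ follows the trajectory of that lemma. The step $\lambda/\delta$ then reaches $2\omega z_0+O(\delta)$. By (11), the $j$th subsequent unit step lands exactly at $(-1)^{j-1}\omega z_j$. The last one lands at $-\hat e$.

*Persistence.* By the second identity in (11), $T_{h(t)}$ is constant near $-\hat e$. Choose a closed ball $X$ about $-\hat e$, of radius less than one, that is mapped to its center. By uniform continuity, $X$ is still mapped into itself when $h$ is close to $h(t)$ and $f$ is replaced by $(1-\nu)f+\nu\|\cdot\|^2/2$ with small $\nu>0$. This function is strongly convex, 1-smooth and minimized at $0\notin X$. This proves (S2). $\square$

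## 6 A resonance at $9/8$

**Theorem 8 (Failure between two convergent schedules).** *For every $\varepsilon\in(0,1/40]$, some one-step family separates*

$$A=\{t:\varepsilon\le|t-9/8|\le1/40\}\quad\text{from}\quad B=\{9/8\}$$

*in dimensions $(\infty,2)$.*

*Proof.* Put $a=9/8$ and $w(t)=([2]^m,2+a,t)$ with $m$ even. On $[11/10,23/20]$ define

$$G_0(t)=\min\Big\{\frac{1+a}{1+t},\ 1+a-t\Big\},\qquad q(t)=(1+a)(t-1).$$

The first term of the minimum applies for $t\le a$ and the second for $t\ge a$. The ratio $\rho=q/G_0$ is increasing, and $\rho(23/20)=17/52<1/3$.

Lemma 2(b) gives $V_\infty(2+a,t)\le G_0(t)$. For any $\varepsilon'>0$, Lemma 3(a) therefore gives $U_\infty(w(t))\le G_0(t)+\varepsilon'$ on $A$ once $m$ is large.

For $t=a$, take the scalar model with $e=1$ and $\chi(p)=a\max\{0,p-1\}$. Its derivative equals $x$ for $x\le1$ and equals $1$ on $[1,1+a]$. The last two steps run $-1\mapsto1+a\mapsto1$, so the output is $1=G_0(a)$.

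It remains to show that $R=\Psi(G_0,q)$ has a strict maximum at $a$. For $t\le a$, formula (7) reads

$$R(t)=\frac{1+a}{2t(1+t)\sqrt{2-t^2}}.$$

Its logarithmic derivative is $\frac t{2-t^2}-\frac1t-\frac1{1+t}$. This is increasing, and at $11/10$ it equals $\frac{110}{79}-\frac{320}{231}>0$.

In general, differentiating (7) gives

$$\frac d{dt}\log\Psi(G,q)=\frac{(G^2-2q^2)G'+Gqq'}{G(G^2-q^2)}.\tag{12}$$

For $t>a$, the numerator divided by $G_0^2$ is

$$-1+2\rho^2+\tfrac{17}8\rho<-1+\tfrac29+\tfrac{17}{24}=-\tfrac5{72}.$$

Hence $\max_AR<R(a)$. For small $\varepsilon'$, Proposition 7 applies with $D=\infty$ and $d=\ell=1$, taking $G=G_0+\varepsilon'$ on $A$ and $G(a)=1$. $\square$

**Corollary 9 (Vertices do not suffice).** *There are $N$ and $c>0$ such that, for every $j\ge1$, some box $Q_j\subset(0,\infty)^{jN}$ with center $h^\circ$ satisfies*

$$W_2(h^\circ)\ge c,\qquad W_\infty(h)\le\frac1{cj}\ \text{ at every vertex }h.$$

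*Thus, for every $2\le d\le\infty$, identity (2) fails and $W_d$ is not separately quasiconvex.*

*Proof.* Take the family of Theorem 8, and let $Q_j$ consist of the schedules $(h(t_1),\dots,h(t_j))$ with $11/10\le t_i\le23/20$. Property (S1) bounds the vertices. The center is $[h(9/8)]^j$. By (S2), its terminal iterate on a fixed planar instance stays in a fixed ball that misses the minimizer. $\square$

Since $W_\infty$ is continuous, the degenerate sides of $Q_j$ can be given positive length after decreasing $c$.

## 7 Prescribed convergence sets in a fixed dimension

**Theorem 10 (Separation of arbitrary closed sets).** *Let $2\le d<\infty$, and let $A,B$ be disjoint closed subsets of $[9/8,8/7]$. Then some one-step family separates $A$ from $B$ in dimensions $(d,d)$.*

The proof uses a supply of decreasing scalar profiles. The schedules that produce them begin with the increasing steps of Teboulle and Vaisbourd [13].

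**Lemma 11 (Prescribed scalar profiles).** *Let $J=[t_0,t_1]\subset(1,4/3]$, and let $G$ be a positive $C^1$ function on $J$ with*

$$\frac1{1+t}\le-\frac{G'(t)}{G(t)}\le1.\tag{13}$$

*There are one-step families $w_L(t)$ with the following properties, uniformly on $J$ as $L\to\infty$:*

*(a) $L\,|q(w_L(t))|=(1+t_0)G(t_0)(t-1)$;*

*(b) some scalar model with $\operatorname{Lip}\chi=1$ has output $(G(t)+o(1))/L$;*

*(c) $U_1(w_L(t))\le(G(t)+o(1))/L$.*

*Proof.* By (13), $(1+s)G(s)$ is nonincreasing and $\exp(s)G(s)$ is nondecreasing. It follows that

$$G(s)\,\Gamma(1+s,t)\le G(t)\qquad(s,t\in J).\tag{14}$$

Indeed, use the first term of $\Gamma$ when $s\ge t$, and use $1+s-t\le\exp(s-t)$ when $s\le t$.

*The schedule.* Put $\tau_i=1/G(t_i)$, and define $Y$ on $[\tau_0,\tau_1]$ by $Y(1/G(s))=1+s$. Extend $Y$ continuously to $(0,\infty)$, keeping $Y(\tau)/\tau$ constant on each side. Then $Y$ is increasing and $Y(\tau)/\tau$ is nonincreasing.

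Starting from $S_0=1$, use the intermediate value theorem to choose $h_j\in(1,2)$ with

$$S_j=S_{j-1}+h_j,\qquad h_j-1=Y_{j-1}/Y_j,\qquad\text{where }Y_j=Y(S_j/L).$$

Then

$$h_j-1\ge S_{j-1}/S_j,\quad\text{with equality if }S_j\le L\tau_0.\tag{15}$$

Let $m$ be the first index with $S_m\ge L\tau_1$, and set

$$w_L(t)=(h_1,\dots,h_m,\ 1+Y_m,\ t).$$

The product defining $q$ telescopes to $|q|=Y_0(t-1)$. This proves (a) for $L\ge1/\tau_0$.

*The lower bound.* Choose $j\le m$ with $m-j$ odd and $S_j=L/G(t)+O(1)$. Take $e=-1$ and $\chi(p)=\max\{0,p-1/S_j\}$, so that $f_\chi'(x)=\min\{x,1/S_j\}$ for $x\le1$.

The first $j$ steps lead from $1$ to $1/S_j$. The steps $h_{j+1},\dots,h_m,1+Y_m$ are all taken from the quadratic region, and they lead to $Y_j/S_j$. The last step gives the output $\min\{1,Y_j-t\}/S_j$. Since $Y_j=1+t+o(1)$, this proves (b).

*Two estimates for the upper bound.* Let $f\in\mathcal F_1$ be minimized at $0$, let $|x_0|\le1$, and write $g_j=f'(x_j)$. Say that a step *crosses* if it changes the sign of the iterate. A step $s$ that does not cross decreases $|x|$ by $s|f'(x)|$ and does not increase $|f'|$. A step that crosses satisfies

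$$|T_sx|\le(s-1)|f'(x)|\le(s-1)|x|.\tag{16}$$

Apply this alternative to the step $1+Y_m$, and use Lemma 2(a) if it crosses. We obtain

$$|g_{m+2}|\le\max\{1,\,Y_m/(1+t)\}\,|g_m|.\tag{17}$$

Next put $\Phi_j=|x_j|+(S_j-1)|g_j|$, so that $S_j|g_j|\le\Phi_j\le S_j|x_j|$ and $\Phi_0\le1$. A step that does not cross does not increase $\Phi$. Neither does a crossing step with $S_j\le L\tau_0$, since (15) and (16) give $\Phi_j\le S_{j-1}|g_{j-1}|$.

Let $j\le m$ be the first crossing step with $S_j>L\tau_0$, and put $j=m+1$ if there is none. Then $\Phi_{j-1}\le1$, so

$$|g_m|\le|g_{j-1}|\le1/S_{j-1},\qquad\text{and}\qquad|x_j|\le1/S_{j-1}\ \text{ if }j\le m.\tag{18}$$

*Passage to the limit.* Suppose that (c) fails. Take instances with $L\to\infty$, with the free step converging to some $t\in J$, and with $\liminf L|g_{m+2}|>G(t)$. We may assume that $L/S_{j-1}\to G(s)$ for some $s\in J$. Note that $Y_m\to1+t_1$.

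If $s=t_1$, then (17) and (18) give $\limsup L|g_{m+2}|\le(1+t_1)G(t_1)/(1+t)\le G(t)$, a contradiction.

So $s<t_1$, and $m-j\to\infty$. Rescale by $1/L$, and pass to a limit function $\bar f$ with $Lx_j\to\bar x$. By (18), $|\bar x|\le G(s)$. By (15), the steps $h_j,\dots,h_m$ tend uniformly to $2$. Hence $Lx_{j+i}\to T_2^i\bar x$ for each fixed $i$.

The numbers $|T_2^i\bar x|$ decrease to some $r\le G(s)$. By (4), an accumulation point $\xi$ of $T_2^i\bar x$ has zero defect. If $\bar f'(\xi)=0$, then $L|g_m|\to0$, and (17) gives a contradiction. Otherwise (5), after translation and rescaling, shows that $\bar f'$ has slope one between $\xi$ and $T_2\xi$ and vanishes at their midpoint. That midpoint is then the only minimizer, so it is $0$. Thus $r>0$ and $\bar f'(x)=x$ on $[-r,r]$.

Fix $0<\varepsilon<r/4$, and fix $i$ with $|T_2^i\bar x|<r+\varepsilon$. We have $\bar f'(x)/x\ge4/5$ for $\varepsilon\le|x|\le r+\varepsilon$. For large $L$, each of the steps $h_{j+i+1},\dots,h_m$ therefore crosses whenever it starts from a point with $L|x|\ge\varepsilon$. None of them increases $|x|$, so (16) gives

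$$L|x_m|\le\max\{\varepsilon,\ (r+\varepsilon)Y_{j+i}/Y_m\}.$$

Since $Y_{j+i}\to1+s$ and $\varepsilon$ is arbitrary, $\limsup L|x_m|\le r(1+s)/(1+t_1)\le r$. In the limit, the step $1+Y_m$ is taken from the quadratic region and reaches a point of modulus at most $r(1+s)$. Lemma 2(b) and (14) now give

$$\limsup L|g_{m+2}|\le r\,\Gamma(1+s,t)\le G(t).$$

This contradiction proves (c). $\square$

*Proof of Theorem 10.* If $B$ is empty, take $h(t)=(t)$. If $A$ is empty, apply the construction below with $G$ unperturbed: the cycle in Proposition 7 needs only $\lambda R_B>2$. So assume both sets are nonempty.

On $J=[9/8,8/7]$, put $q(t)=\frac{17}8(t-1)$. Let $R_0=\Psi(1,17/64)$, so that $R_0^2=1024/3807$. Choose a smooth function $\varphi$ that equals $0$ on $A$ and $1$ on $B$. For small $\kappa\ge0$, define $R$ and $G>0$ by

$$R(t)=R_0+\kappa\big(\varphi(t)-\varphi(9/8)\big),\qquad G^2=2R^2+2R\sqrt{R^2-q^2}.$$

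This is well defined, because $R_0^2>0.268$ and $q^2\le(17/56)^2<0.093$. By (7), we have $G>\sqrt2\,q$, $\Psi(G,q)=R$ and $G(9/8)=1$.

For $\kappa=0$, formula (12) gives $-G'/G=qq'/(G^2-2q^2)$, and $G\le1$. On $J$,

$$0.56<\tfrac{289}{512}\le qq'\le\tfrac{289}{448}<0.65,\qquad0.7<4(R_0^2-q^2)\le G^2-2q^2\le1.$$

So both inequalities in (13) hold strictly, and they persist for small $\kappa>0$. Fix such a $\kappa$. Then $\min_B\Psi(G,q)-\max_A\Psi(G,q)=\kappa$.

Take the family $w_L$ of Lemma 11. Its quadratic factor has modulus $q(t)/L$. Use the bounds $(G+\varepsilon)/L$ on $A$ and $(G-\varepsilon)/L$ on $B$. The function $\Psi$ is continuous and homogeneous of degree one. So for small $\varepsilon$ and then large $L$, the hypotheses of Proposition 7 hold in dimensions $(1,1)$. Its conclusion with $\ell=d-1$ proves the theorem. $\square$

**Remaining questions.** The convergence statement in Theorem 10 covers dimensions up to $d$. We do not know whether arbitrary closed sets can be separated in dimensions $(\infty,2)$, as the particular sets of Theorem 8 are. We also do not know the shortest horizon at which (2) fails.
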